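# On the price of one learner for many losses in multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual argument that different multi-label losses need different methods is that conditional label dependence separates their risk minimizers. We ask whether one learner can serve many losses when this argument does not apply. Our main setting is the separable case: the labels are a deterministic function from a known class, the instance distribution is arbitrary, and the losses are pseudometrics. For each loss, a learner is compared with the minimax risk of that loss.

For $K$ losses, we show that the worst-case price of using a single learner is of order $\log K$, up to a factor $\log\log K$. The upper bound holds for every class and any number of labels. In particular, one learner is within an absolute constant of optimal for the Hamming, subset 0/1, F-measure and Jaccard losses.

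For large families the price can be polynomial in the number $m$ of labels, even if each loss is the Hamming loss on a subset of the labels. We construct a class on which a learner that is told the subset needs a constant number of examples, whereas a learner that must reach the same accuracy on all subsets needs $\Omega(m^{1/3}/\log m)$. This lower bound covers methods that first estimate the joint label distribution and consult the loss only for inference. If the class is a product of single-label classes, binary relevance is within $O(\log^2 n)$ of optimal for all weighted Hamming losses, where $n$ is the sample size.

**Keywords** Multi-label classification · Label dependence · Loss functions · Minimax risk

## 1 Introduction

A method for multi-label classification (MLC) is normally evaluated under several loss functions. Dembczyński et al. (2012) warned against expecting it to be optimal for all of them. Their argument concerns the population level. Under conditional label dependence, the Hamming and subset 0/1 losses can have different risk minimizers, and each minimizer can have a large regret under the other loss. They also identified situations in which the two minimizers agree, including conditional independence and, as a special case, deterministic labels (their Proposition 2 and Corollary 1).

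Agreement of risk minimizers does not settle whether the best *learners* agree. With a finite sample, several hypotheses remain plausible, and the best way of choosing among them may depend on the loss. A learner may also use some labels to improve its predictions of others, and the loss may tell it how to do so. This raises three questions:

- If all losses have the same risk minimizer, can one learner be nearly optimal for all of them?
- If it cannot, how much is lost, and what kind of label dependence is responsible?
- Is it statistically harmless to estimate the joint label distribution once and use the loss only for inference?

This paper answers these questions for the separable case, with arbitrary hypothesis classes and instance distributions. For any $K$ metric losses, one learner is within $O(\log K)$ of every minimax risk (Theorem 1), and a factor $\Omega(\log K/\log\log K)$ can be unavoidable (Theorem 3). The four standard losses are therefore compatible up to a constant, but no constant works for all families.

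The conflict is not confined to complicated losses. Hamming losses on different subsets of labels share a risk minimizer under *every* distribution. Nevertheless, ignorance of the subset can increase the required sample size by a factor polynomial in the number of labels (Theorem 4). This requires dependence between the functions that generate the labels (Proposition 1), and it gives a negative answer to the third question (Corollary 2).

All bounds are statistical: they do not restrict running time. The lower bounds use classes constructed for the purpose.

Section 2 introduces the setting. Sections 3 and 4 give the upper and lower bounds. Section 5 discusses consequences for MLC algorithms and the relation to earlier work, and Sect. 6 concludes. The longer proofs are in the Appendix.

## 2 Multi-label classification with several losses

### 2.1 Learners and minimax regret

Let $\mathcal X$ be a countable instance space and $\mathcal Y=\{0,1\}^m$, and write $[N]=\{1,\dots,N\}$. A *model* is a nonempty set of distributions on $\mathcal X\times\mathcal Y$. A *learner* $A$ maps a sample $S$ and an instance $x$ to a possibly random prediction $A(S,x)\in\mathcal Y$. It may know the model.

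The regret of $A$ under a loss $L$ is its expected loss on a fresh example, after $n\ge1$ independent training examples, minus the Bayes risk. Let $R_L(A,n)$ be the supremum of this regret over the model, and let

$$R_L^*(n)=\min_A R_L(A,n).$$

The minimum exists because the learners form a countable product of simplices, on which $R_L(\cdot,n)$ is lower semicontinuous.

**Definition 1** The *price* $\Gamma(\mathcal F,n)$ of a family $\mathcal F$ of losses in a given model is the infimum of all $c\ge1$ for which some learner $A$ satisfies

$$R_L(A,n)\le c\,R_L^*(n)\qquad\text{for all }L\in\mathcal F.$$

The *separable model* of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ consists of the distributions of $(x,\mathbf h(x))$, where $\mathbf h\in\mathcal H$ and $x$ has an arbitrary distribution $D$. In this model the labels are conditionally independent. We work with separable models everywhere except in Sect. 4.3.

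### 2.2 Loss functions

We call $L:\mathcal Y^2\to[0,\infty)$ a *metric loss* if it is symmetric, vanishes on the diagonal and obeys the triangle inequality. Distinct vectors may have distance zero. In a separable model, the target $\mathbf h$ has risk zero for every metric loss, so regret equals risk.

The Hamming loss, the subset 0/1 loss and the Jaccard distance $L_J$ are metric losses. The F-measure loss $L_F$ is not, but $L_J=2L_F/(1+L_F)$ gives $L_F\le L_J\le2L_F$. Further metric losses are the weighted and the *partial* Hamming losses

$$L_{\mathbf w}(\mathbf y,\mathbf z)=\sum_{i=1}^m w_i[\![y_i\ne z_i]\!],\qquad L_I(\mathbf y,\mathbf z)=\sum_{i\in I}[\![y_i\ne z_i]\!],$$

where $w_i\ge0$, $I\subseteq[m]$, and $[\![\cdot]\!]$ is the indicator. Rescaling a loss does not change the price.

**Lemma 1** *Consider a separable model and a metric loss $L$, and let $\varepsilon=R_L^*(n)$.*

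(1) *If $\mathbf h,\mathbf h'\in\mathcal H$ agree at some instance, then $L(\mathbf h(x),\mathbf h'(x))\le11n\varepsilon$ for all $x$.*

(2) *For $1\le k\le n$, we have $R_L^*(k)\le4n\varepsilon/k$.*

*Proof* (1) Put mass $1/(n+1)$ on $x$ and the remainder on an instance where the two functions agree. With probability at least $1/(e(n+1))$, the test instance is $x$ and the sample avoids $x$. On this event the samples from $\mathbf h$ and $\mathbf h'$ coincide. The triangle inequality gives $2\varepsilon\ge L(\mathbf h(x),\mathbf h'(x))/(e(n+1))$, and $2e(n+1)\le11n$.

(2) Let $\theta=k/(2n)$. Toss $n$ coins with success probability $\theta$, conditioned on fewer than $k$ successes. By Markov's inequality, this event has probability at least $1/2$. Fill the successful positions with examples $2,3,\dots$ and the others with example 1, and apply the optimal learner for $n$ examples.

Without the conditioning, and given $x_1$, this would be a sample from $(1-\theta)\delta_{x_1}+\theta D$. The risk under $D$ would then be at most $\varepsilon/\theta$. Conditioning at most doubles it. □

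## 3 When one learner is enough

### 3.1 Few loss functions

Learners designed for different losses can be merged at a cost that depends neither on the class nor on the number of labels.

**Theorem 1** *For every separable model, all metric losses $L_1,\dots,L_K$ and all $n,s\ge1$, there is a learner $A$ such that*

$$R_{L_j}(A,n+s-1)\le\Big(4+\frac{44\,n\ln K}{s}\Big)R^*_{L_j}(n)\qquad(j=1,\dots,K).$$

*Moreover, $\Gamma(\{L_1,\dots,L_K\},n)\le32+352\ln K$ for every $n$.*

The learner predicts a weighted median and adjusts the weights with the Prod update of Cesa-Bianchi et al. (2007). Using one weight per objective follows the approach of Blum and Mansour (2007).

*Proof* Let $\varepsilon_j=R^*_{L_j}(n)$ and $\Delta_j=11n\varepsilon_j$. Train an optimal learner for each $L_j$ on the first $n$ examples. Let $V(x)$ be the set of values at $x$ of the hypotheses that fit the first example. It contains the true label vector, and by Lemma 1 its $L_j$-diameter is at most $\Delta_j$. We always predict in $V(x)$, so losses with $\varepsilon_j=0$ can be discarded.

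Process $s$ further examples in turn, starting with weights $w_j=1$. At an instance $x$, let $\mathbf g_j$ be the prediction of the $j$th learner, and predict

$$\mathbf z\in\arg\min_{\mathbf z'\in V(x)}\sum_j w_j\,L_j(\mathbf z',\mathbf g_j)/\Delta_j .$$

After seeing $\mathbf y$, put

$$e_j=\frac{L_j(\mathbf y,\mathbf g_j)}{\Delta_j},\qquad \rho_j=\frac{L_j(\mathbf z,\mathbf g_j)-L_j(\mathbf y,\mathbf g_j)}{\Delta_j},$$

and multiply $w_j$ by $1+\rho_j/2$.

We have $|\rho_j|\le1$ and $\sum_jw_j\rho_j\le0$, because $\mathbf y,\mathbf z\in V(x)$ and $\mathbf z$ is a minimizer. The total weight therefore never exceeds $K$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, summing over the rounds gives

$$\sum\big(\rho_j/2-\rho_j^2/4\big)\le\ln K.$$

From $\rho_j\ge-e_j$ we get $\rho_j^2\le|\rho_j|\le\rho_j+2e_j$, and hence $\sum\rho_j\le2\sum e_j+4\ln K$. The triangle inequality gives $L_j(\mathbf y,\mathbf z)\le\Delta_j(\rho_j+2e_j)$, so

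$$\sum L_j(\mathbf y,\mathbf z)\le4\sum L_j(\mathbf y,\mathbf g_j)+4\Delta_j\ln K.$$

The right-hand side has expectation at most $4s\varepsilon_j+4\Delta_j\ln K$. Let $A$ predict with the weights held at the start of a uniformly random round. This needs at most $s-1$ further examples and proves the first claim.

For the second claim, apply the first with $k=\lceil n/2\rceil$ in place of $n$ and with $s=n-k+1\ge k$. Lemma 1 gives $R^*_{L_j}(k)\le8R^*_{L_j}(n)$. □

**Corollary 1** *In every separable model and for every $n$, the following hold.*

(1) *The family consisting of the Hamming, subset 0/1, F-measure and Jaccard losses has price at most an absolute constant.*

(2) *The family of all losses $\varphi(\text{number of wrong labels})$, with $\varphi$ nondecreasing and subadditive and $\varphi(0)=0$, has price $O(\log 2m)$.*

*Proof* For (1), take $K=3$ and use $L_F\le L_J\le2L_F$.

The losses in (2) are metric, and we may normalize $\varphi(1)=1$. The sequence $\lfloor\log_2\varphi(2^i)\rfloor$, $0\le i\le\log_2m$, starts at zero and has increments in $\{0,1\}$. There are at most $m$ such sequences. Two functions with the same sequence differ by a factor of at most four everywhere. Apply Theorem 1 to one representative of each sequence. □

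### 3.2 Few labels

A learner is *sample-consistent* if it selects a member of $\mathcal H$ that fits all training examples. Such a learner does not look at the loss at all. Its price is nevertheless bounded in terms of the number of labels (the proof is given in the Appendix).

**Theorem 2** *There is an absolute constant $C$ such that, in every separable model, every sample-consistent learner $A$ satisfies*

$$R_L(A,n')\le C\Big(1+\frac n{n'}\,(m+\log 2n')\log^2 2n'\Big)R_L^*(n)$$

*for all metric losses $L$ and all $n'\ge n$.*

Up to logarithmic factors and a constant factor in the risk, ignoring the loss thus costs at most a factor $m$ in the sample size.

### 3.3 Unrelated labels

Dembczyński et al. (2012) trace marginal dependence mainly to relations between the structural parts $h_1,\dots,h_m$ of the labels. A class imposes no such relation if it is a product $\mathcal H_1\times\dots\times\mathcal H_m$. Binary relevance (BR) then suffices for all weighted Hamming losses (the proof is given in the Appendix).

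**Proposition 1** *In the separable model of a product class, BR with sample-consistent base learners satisfies*

$$R_{L_{\mathbf w}}(\mathrm{BR},n)\le48\log_2(8n)\,(1+\ln2n)\,R^*_{L_{\mathbf w}}(n)$$

*for all $n\ge2$ and all $\mathbf w\ge0$.*

## 4 When one learner is not enough

### 4.1 A nearly logarithmic price is necessary

**Theorem 3** *For every $N\ge1$ there are a finite class $\mathcal H$ and $K=2(4N+4)^N$ metric losses with values in $\{0,1\}$ such that, in the separable model and for every $n\ge1$,*

$$\max_k R^*_{L_k}(n)\le\frac1{n+1},\qquad \min_A\max_kR_{L_k}(A,n)\ge\min\Big\{\frac18,\frac N{16n}\Big\}.$$

Together with Theorem 1, this shows that the largest possible price of $K$ metric losses lies between

$$\Omega\Big(\frac{\log K}{\log\log K}\Big)\qquad\text{and}\qquad O(\log K).$$

The gap between the two risks in Theorem 3 persists at all large sample sizes. For $\varepsilon<1/8$, each loss can be brought to $\varepsilon$ with at most $1/\varepsilon$ examples, while a common learner needs at least $N/(16\varepsilon)$.

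The construction, given in the Appendix, hides one random bit at each instance. Each loss comes with a proposal for these bits, and auxiliary labels record where the proposal has been withdrawn. These records must meet two demands. For each single loss, they must make the withdrawals easy to predict. Taken together, they must reveal nothing about an unseen bit. We meet both by first constructing signed measures with the required marginals and then mixing them into probability distributions.

### 4.2 A polynomial price for partial Hamming losses

The class in Theorem 3 has more labels than there are losses, and its losses are not label-wise decomposable. Neither feature is needed for a conflict (the proof is given in the Appendix).

**Theorem 4** *Let $N\ge16$ be a power of four. There are a class $\mathcal H$ on $N$ instances with $m=\Theta(N^3\log^3N)$ labels, a family $\mathcal I$ of label sets, and an integer $r\ge1$ with the following properties in the separable model.*

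(1) *Predicting no relevant label has loss at most $r$ under every $L_I$, $I\in\mathcal I$.*

(2) *For every $I\in\mathcal I$ and $n<N$,*

$$R^*_{L_I}(n)\le\frac{6r}{\sqrt{n+1}}.$$

(3) *For $n\le N/2$ and any learners $A_1,\dots,A_M$ with $M\le N^N$, there are $I\in\mathcal I$ and $\mathbf h\in\mathcal H$ such that, for uniformly distributed instances,*

$$\mathbb E\min_{a\le M}L_I\big(\mathbf h(x),A_a(S,x)\big)\ge\frac r{16}.$$

For large $N$, a learner that knows $I$ gets below $r/16$ with a constant number of examples. A common learner needs more than $N/2=\Omega(m^{1/3}/\log m)$. At $n=N/2$, the price is $\Omega(m^{1/6}/\sqrt{\log m})$.

The learner in (2) uses labels outside $I$ to predict those inside $I$. The way it reads these labels depends on $I$, and (3) shows that this cannot be avoided.

### 4.3 Conditionally independent noise

For partial Hamming losses there is also an upper bound that holds in every model. It is nearly attained once conditionally independent noise is allowed.

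**Proposition 2** *In every model, the family of all partial Hamming losses has price at most $\sqrt{m(1+\ln m)}$. For every $n$ and every $m=\binom k2$ with $k\ge2$, some model with conditionally independent labels has price at least $\sqrt m/4$.*

*Proof* The upper bound uses the greedy rule for universal set cover of Jia et al. (2005). Put $c(J)=R^*_{L_J}(n)$. Regret is a sum of nonnegative label-wise regrets, so $c$ is monotone. Repeatedly remove from the remaining labels a nonempty block $J$ that minimizes $c(J)/\sqrt{|J|}$. Predict each block with its own optimal learner.

Let $J_1,\dots,J_u$ be the blocks that meet $I$, in order of removal. When $J_t$ was chosen, at least $u-t+1$ labels of $I$ remained, and they formed a candidate block of cost at most $c(I)$. By the Cauchy–Schwarz inequality, the regret under $L_I$ is at most

$$\sum_tc(J_t)\le c(I)\sum_t\sqrt{\frac{|J_t|}{u-t+1}}\le c(I)\sqrt{m(1+\ln m)}.$$

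For the lower bound, take one instance and one label for each pair $a<b$ in $[k]$. The model consists of product distributions $\mathbf P_1,\dots,\mathbf P_k$. Label $\{a,b\}$ has probability $1/2+\beta$ under $\mathbf P_a$, probability $1/2-\beta$ under $\mathbf P_b$, and probability $1/2$ otherwise.

Let $I_a$ consist of the pairs containing $a$. Always making the optimal prediction for $\mathbf P_a$ shows that $c(I_a)\le2\beta$. For small $\beta$, any two of the sample distributions have total variation distance at most $1/2$. The regrets of any learner on label $\{a,b\}$ under $\mathbf P_a$ and $\mathbf P_b$ then sum to at least $\beta$. Hence some $I_a$ has regret at least $\beta(k-1)/2$, and $k-1\ge\sqrt m$. □

This example is much simpler than Theorem 4, because noise allows a model to be indifferent about most labels. Deterministic labels do not offer that possibility.

## 5 MLC algorithms and related approaches

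### 5.1 Estimation of the joint distribution

Probabilistic classifier chains (Dembczyński et al. 2010), probabilistic label powerset and conditional random fields estimate $\mathbf P(\mathbf Y\mid x)$. A prediction for any loss can then be derived from the estimate. With the true distribution this is optimal. With an estimate it can be far from optimal, whichever estimator is used.

**Corollary 2** *Suppose a method estimates $\mathbf P(\mathbf Y\mid x)$ without knowing $I$ and then minimizes the estimated risk of $L_I$, resolving label-wise ties by a rule independent of $I$. On the class of Theorem 4, with $n\le N/2$ examples, its worst-case risk is at least $r/16$ for some $I\in\mathcal I$.*

*Proof* On the labels in $I$, the method thresholds the estimated marginals at $1/2$. It therefore agrees there with a single learner that does not depend on $I$. Apply Theorem 4(3). □

Tuning does not remove the gap either. Theorem 4(3) allows a fixed collection of $N^N$ methods, from which the best may be selected after seeing the loss and the true test labels.

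Table 1 summarizes the results.

**Table 1** Bounds on the worst-case price, omitting constant factors

| Model | Losses | Lower bound | Upper bound |
|---|---|---|---|
| separable | $K$ metric losses | $\log K/\log\log K$ | $\log K$ |
| separable | Hamming, subset 0/1, F, Jaccard | $1$ | $1$ |
| separable | all metric losses | $m^{1/6}/\sqrt{\log m}$ | $(m+\log n)\log^2n$ |
| separable | partial Hamming | $m^{1/6}/\sqrt{\log m}$ | $\sqrt{m\log m}$ |
| separable, product class | weighted Hamming | $1$ | $\log^2n$ |
| conditionally independent | partial Hamming | $\sqrt m$ | $\sqrt{m\log m}$ |

### 5.2 Other approaches to several losses

Much of the later theory of multi-label losses concerns risk minimizers and calibrated surrogates (Gao and Zhou 2013; Zhang 2026). The closest finite-sample work in MLC is by Wu and Zhu (2020). They bound the Hamming and subset losses of particular surrogate-based learners, with factors that depend on the number of labels. We instead compare one learner with the best possible learner for each loss, on an arbitrary class. We are not aware of earlier bounds for this comparison.

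Optimal separable learning for a *single* loss has been studied in depth for the 0/1 loss (Brukhim et al. 2022; Pabbaraju 2026) and for regression (Attias et al. 2023). For the 0/1 loss, sample-consistent learners are known to be within about $\log|\mathcal Y|$ of optimal (Daniely et al. 2015). Theorem 2 extends this to all metric losses, using the boosting-based compression of Moran and Yehudayoff (2016) and Hanneke et al. (2019).

Omnipredictors (Gopalan et al. 2022; Okoroafor et al. 2025) produce one probabilistic prediction that is post-processed for each loss. These works treat binary outcomes and compete with the best hypothesis in a class. Our benchmark is the best learning guarantee for each loss, and Corollary 2 limits this strategy when there are many labels. Brown (1975) studied a classical relative of our question, namely estimation of several location parameters when their weights in the loss are unspecified.

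Our lower bounds borrow from other areas. The states in the proof of Theorem 3 are the immediate snapshots of Borowsky and Gafni (1993). The invariance we require of them is the no-signalling condition, whose connection with signed measures is developed by Abramsky and Brandenburger (2011). The matrices in the proof of Theorem 4 are additive shares of a product, as in the boxes of Popescu and Rohrlich (1994), with one extra constraint.

## 6 Conclusions

Conditional dependence is not the only reason why different losses can require different methods. Even with deterministic labels, the best learner can depend on the loss. For the separable case, our results support three conclusions:

- A few metric losses can always be served by one learner. The worst-case price of $K$ losses is $\log K$, up to a factor $\log\log K$.
- When the label functions constrain one another, even partial Hamming losses can conflict by a factor polynomial in the number of labels. For product classes their price is $O(\log^2n)$.
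- Estimating the joint distribution before the loss is known can increase the required sample size by a factor polynomial in the number of labels.

Two quantitative gaps remain. We have not determined whether the factor $\log\log K$ is real, nor the exact exponent of $m$ in the separable case.

## Appendix

We use the following fact twice.

**Lemma 2** *Consider a family of $M$ subsets of a set of even size, and choose half of that set uniformly at random. The expected maximal size of a member that avoids the chosen half is at most $\log_2M+2$. The maximum is taken to be zero if there is no such member.*

*Proof* A set of size at least $u$ avoids the half with probability at most $2^{-u}$. The expectation is therefore at most $\sum_{u\ge1}\min\{1,M2^{-u}\}\le\log_2M+2$. □

### Proof of Theorem 2

Let $\varepsilon=R^*_L(n)$, let $\mathbf h$ be the target, and let $\hat{\mathbf h}$ be the selected hypothesis. By Lemma 1, the loss never exceeds $11n\varepsilon$, so we may assume $\varepsilon>0$.

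Fix $\gamma$ with $16\varepsilon\le\gamma\le3n\varepsilon$ and put $k=\lceil16n\varepsilon/\gamma\rceil$. Then $k\le n$ and $k\le19n\varepsilon/\gamma$. By Lemma 1 and Markov's inequality, some learner $B$ with $k$ examples predicts within distance $\gamma$ with probability at least $3/4$. This holds for every target and every instance distribution.

*A small cover.* Let $T$ be a multiset of $2n'$ instances and let $\mathbf g\in\mathcal H$. By the minimax theorem, there is a distribution over $k$-tuples $S$ from $T$, labelled by $\mathbf g$, such that for every $x\in T$,

$$\Pr\big(L(B(S,x),\mathbf g(x))\le\gamma\big)\ge3/4 .$$

Draw $q=\lceil8\ln4n'\rceil$ tuples from it. By Hoeffding's inequality and a union bound, some outcome keeps this probability above $1/2$ for all $x\in T$ when $S$ is uniform among the $q$ tuples. Fix such an outcome and call it the code of $\mathbf g$.

There are at most $(2n'2^m)^{qk}$ codes. Two hypotheses with the same code are within $2\gamma$ at every point of $T$, since two events of probability above $1/2$ intersect. Choose one representative for each code that occurs.

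*Symmetrization.* Let $T$ consist of the $n'$ training instances and $n'$ test instances. Given the multiset, the training positions form a uniformly random half. For each representative $\mathbf g$, let $F_{\mathbf g}$ be the set of positions where $L(\mathbf g(x),\mathbf h(x))>2\gamma$.

If $\mathbf g$ represents $\hat{\mathbf h}$, then $F_{\mathbf g}$ avoids the training half. It also contains every position where $L(\hat{\mathbf h}(x),\mathbf h(x))>4\gamma$. Lemma 2 gives

$$\Pr\big(L(\hat{\mathbf h}(x),\mathbf h(x))>4\gamma\big)\le\frac{qk(m+\log_22n')+2}{n'}=O\Big(\frac{n\varepsilon\,(m+\log2n')\log2n'}{\gamma\,n'}\Big).$$

The risk is four times the integral of this probability over $\gamma\ge0$. Values $\gamma<16\varepsilon$ contribute at most $64\varepsilon$, and values $\gamma>3n\varepsilon$ contribute nothing. On the remaining interval, the integral of $1/\gamma$ is at most $\ln n$. □

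### Proof of Proposition 1

Write $R^*=R^*_{L_{\mathbf w}}(n)$. Condition on the first training instance $x_1$ and on the multiset $T$ formed by the other $n-1$ training instances and $n-1$ test instances. Let $F_i$ be the set of restrictions to $T$ of the members of $\mathcal H_i$ that agree with the target at $x_1$.

By Lemma 2, the expected number of test errors on label $i$ is at most $3\log_2|F_i|$. This includes the case $|F_i|=1$, in which there are no errors. Since $n-1\ge n/2$, it suffices to prove

$$\sum_iw_i\log_2|F_i|\le8n\log_2(8n)(1+\ln2n)\,R^*. \tag{1}$$

Choose $f_i\in F_i$ uniformly and independently. Because $\mathcal H$ is a product, $(f_1,\dots,f_m)$ extends to a member of $\mathcal H$ with the given value at $x_1$. Let $\xi_1,\dots,\xi_u$ be a random ordering of the distinct points of $T$ other than $x_1$, so that $u\le2n$. Let $e_{ik}$ be the Bayes error for predicting $f_i(\xi_k)$ from $\xi_1,\dots,\xi_k$ and $f_i(\xi_1),\dots,f_i(\xi_{k-1})$.

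Put mass $1/(2n)$ on each of $\xi_1,\dots,\xi_k$ and the remainder on $x_1$. With probability at least $k/(4n)$, the test instance is one of these $k$ points and is absent from the sample. Even a learner that is given all labels at the other $k-1$ points then errs on label $i$ with probability at least $e_{ik}$. Hence

$$\sum_iw_ie_{ik}\le4nR^*/k. \tag{2}$$

For every $\Lambda>0$, the binary entropy of $p$ is at most $p\log_2\Lambda+\log_2(1+1/\Lambda)$. Take $\Lambda=8n$. The chain rule and Fano's inequality give

$$\log_2|F_i|\le\log_2(8n)\sum_ke_{ik}+\tfrac12.$$

The left-hand side is either zero or at least one, so it is at most $2\log_2(8n)\sum_ke_{ik}$. Summing with weights $w_i$ and applying (2) proves (1). □

### Proof of Theorem 3

A *state* is a sequence $\sigma=(B_1,\dots,B_t)$ of disjoint nonempty subsets of $[N]$, possibly with $t=0$. Write $|\sigma|=t$ and $W(\sigma)=B_1\cup\dots\cup B_t$. The *view* of $x\in[N]$ is

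$$\sigma[x]=\begin{cases}B_1\cup\dots\cup B_i&\text{if }x\in B_i,\\ \emptyset&\text{if }x\notin W(\sigma).\end{cases}$$

**Lemma 3** *There are probability distributions $P_U$ on states, one for each $U\subseteq[N]$, with the following properties.*

(1) *Under $P_U$, we have $U\subseteq W(\sigma)$ almost surely.*

(2) *For every $x$, the views $(\sigma[x'])_{x'\ne x}$ have the same joint distribution under $P_U$ and $P_{U\cup\{x\}}$.*

(3) *Under $P_\emptyset$, the empty state has probability at least $(2N+2)^{-N}$.*

*Proof* For a state $\tau$ and a set $B$ disjoint from $W(\tau)$, define the signed measure

$$E_{\tau,B}=\sum_{\rho}(-1)^{|B|-|\rho|}\,\delta_{\tau\rho}.$$

Here $\rho$ ranges over the ordered partitions of $B$, and $\tau\rho$ denotes concatenation. In particular, $E_{\tau,\emptyset}=\delta_\tau$.

Let $x\notin B\cup W(\tau)$. We claim that $E_{\tau,B\cup\{x\}}$ and $E_{\tau,B}$ induce the same measure on the views of the points other than $x$. If $\{x\}$ is the last block of an ordered partition of $B\cup\{x\}$, deleting it preserves these views and the sign. Such partitions account exactly for $E_{\tau,B}$. All other partitions fall into pairs

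$$(\dots,\{x\},C,\dots)\quad\longleftrightarrow\quad(\dots,\{x\}\cup C,\dots).$$

The members of a pair give the same views to all points other than $x$ and have opposite signs, so they cancel. This proves the claim. By induction on $|B|$, it also shows that every $E_{\tau,B}$ has total mass one.

Now set

$$P_U=\frac1Z\sum_\tau2^{|\tau|}\,E_{\tau,\,U\setminus W(\tau)},\qquad Z=\sum_\tau2^{|\tau|}.$$

This measure has mass one, and (1) and (2) hold term by term.

To see that it is nonnegative, fix $\sigma$ with $U\subseteq W(\sigma)$. Only prefixes $\tau$ of $\sigma$ contribute to $ZP_U(\sigma)$. The term $\tau=\sigma$ contributes $2^{|\sigma|}$. The proper prefixes contribute at most $1+2+\dots+2^{|\sigma|-1}<2^{|\sigma|}$ in absolute value.

Finally, the empty state has probability $1/Z$ under $P_\emptyset$. There are at most $(N+1)^N$ states, each of weight at most $2^N$. This gives (3). □

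*The class.* Let $\mathcal X=\{0\}\cup[N]$ and $J=2(2N+2)^N$. A *key* is a pair $k=(\kappa,j)\in\{0,1\}^N\times[J]$, so there are $K$ keys. A hypothesis is specified by a vector $v\in\{0,1\}^N$ and a state $\sigma_k$ for each key, subject to

$$U_k:=\{x:\kappa_x\ne v_x\}\subseteq W(\sigma_k). \tag{3}$$

At instance 0, all labels are zero. At $x\in[N]$, the first $2N$ labels are the indicator vector of the pair $(x,v_x)$. For each key $k$, a further block of $N$ labels is the indicator vector of the set $\sigma_k[x]$.

*The losses.* For $k=(\kappa,j)$ and any $\mathbf y\in\mathcal Y$, put $\pi_k(\mathbf y)=x$ if the first $2N$ labels are the indicator vector of $(x,\kappa_x)$ and the block of $k$ is zero. If there is no such $x$, put $\pi_k(\mathbf y)=0$. Define

$$L_k(\mathbf y,\mathbf z)=[\![\pi_k(\mathbf y)\ne\pi_k(\mathbf z)]\!].$$

This is a metric loss. By (3), for $x\in[N]$ we have $\pi_k(\mathbf h(x))=0$ if $x\in W(\sigma_k)$, and $\pi_k(\mathbf h(x))=x$ otherwise.

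*A learner for one loss.* Given $k$, predict the zero vector if $x=0$, or if $x\in\sigma_k[x']$ for some training instance $x'$. Otherwise predict a vector with $\pi_k=x$.

An error requires that $x$ lie in a block of $\sigma_k$ and that no training instance lie in that block or a later one. Among $n+1$ draws, at most one has this property relative to the others. By exchangeability, the risk is at most $1/(n+1)$.

*A common learner.* Draw $v$ uniformly. Given $v$, draw the states independently, with $\sigma_k\sim P_{U_k}$. By Lemma 3(1), this defines a member of $\mathcal H$.

Flipping $v_x$ changes each $U_k$ only at $x$. By Lemma 3(2), the label vectors at all instances other than $x$ are therefore jointly independent of $v_x$. Consequently, if $x$ is absent from the sample, any learner gets the first $2N$ labels at $x$ wrong with probability at least $1/2$.

Let $G$ be the event that $\sigma_{(v,j)}$ is empty for some $j$. These $J$ states are drawn from $P_\emptyset$, so Lemma 3(3) gives $\Pr(G^c)\le e^{-2}<1/4$. On $G$, let $k^*$ be the first such key. It depends only on the target, and every error in the first $2N$ labels at an instance $x\in[N]$ costs one under $L_{k^*}$.

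Give each $x\in[N]$ mass $\theta=\min\{1/N,1/(2n)\}$, and put the remainder on 0. With probability at least $N\theta/2$, the test instance belongs to $[N]$ and is absent from the sample. Given such instances, $G$ and an error occur together with probability at least $1/4$. Some target and some key therefore give risk at least

$$N\theta/8=\min\{1/8,\;N/(16n)\}.\qquad\square$$

### Proof of Theorem 4

Put

$$q=\sqrt N,\qquad Q=N^6,\qquad b=12N\log_2N,\qquad r=6bq.$$

Then $b^2<Q$ and $2^b=Q^{2N}$. We first fix an encoding of binary strings.

**Lemma 4** *There are maps $C_j:\{0,1\}^b\to[q]$ and $G_j:\{0,1\}^b\to\{0,1\}$, $j\in[r]$, with the following properties.*

(1) *If $u\ne v$, then $C_j(u)=C_j(v)$ for at most $2r/q$ indices $j$.*

(2) *For every $f:[r]\times[q]\to\{0,1\}$, fewer than $16q$ strings $v$ satisfy*

$$|\{j:f(j,C_j(v))\ne G_j(v)\}|<r/4. \tag{4}$$

*Proof* Choose all values independently and uniformly. By Chernoff's bound, a fixed pair violates (1) with probability at most $e^{-r/(3q)}=e^{-2b}$. There are fewer than $4^b/2$ pairs, so (1) fails with probability below $1/2$.

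For fixed $f$, the events (4) are independent across $v$, and each has probability at most $e^{-r/8}$. Since $2^b\le e^{r/16}$, property (2) fails with probability at most

$$2^{rq}\big(2^be^{-r/8}\big)^{16q}\le(2/e)^{rq}<1/2.\qquad\square$$

*The class.* For $u\in\{0,1\}^b$, define the column vectors $\phi(u)=(u,\mathbf 1-u)$ and $\psi(u)=(\mathbf 1-u,u)$. Then $\phi(u)^\top\psi(v)$ is the number $d(u,v)$ of positions in which $u$ and $v$ differ.

Let $\mathcal X=[N]$. A hypothesis is specified by strings $v_x\in\{0,1\}^b$ and by matrices $M_{xx'}\in\mathbb Z_Q^{2b\times2b}$ for $x\ne x'$. They must satisfy, modulo $Q$,

$$M_{xx'}+M_{x'x}^\top=\psi(v_x)\psi(v_{x'})^\top,\qquad \phi(v_x)^\top M_{xx'}\,\phi(v_{x'})=0. \tag{5}$$

There are two kinds of labels.

- The *scored* labels are indexed by $[N]\times[r]\times[q]$. Those with first index $x$ form block $x$. At instance $x$, label $(x,j,C_j(v_x))$ equals $G_j(v_x)$ for each $j$, and all other scored labels are zero.
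- The *auxiliary* labels at $x$ hold $v_x$ and the binary expansions of the matrices $M_{xx'}$, $x'\ne x$.

The number of labels is $Nrq+b+4(N-1)b^2\log_2Q=\Theta(N^3\log^3N)$.

A *key* is now a tuple $\kappa=(\kappa_1,\dots,\kappa_N)$ of strings in $\{0,1\}^b$. Let $\mathcal I$ consist of the sets

$$I_\kappa=\{(x,j,C_j(\kappa_x)):x\in[N],\ j\in[r]\}.$$

At instance $x$, only the $r$ members of $I_\kappa$ in block $x$ can be relevant. This proves part (1).

*A learner for one loss.* Fix $\kappa$ and the target. Call $x$ *matched* if $v_x=\kappa_x$, and *unmatched* otherwise. Draw an arc $x\to x'$ if

$$t_{xx'}:=\phi(\kappa_x)^\top M_{xx'}\,\phi(\kappa_{x'})\not\equiv0\pmod Q.$$

The labels at $x$ reveal whether $x$ is matched and which arcs leave it. By (5),

$$t_{xx'}+t_{x'x}\equiv d(\kappa_x,v_x)\,d(\kappa_{x'},v_{x'})\pmod Q.$$

The product on the right lies between 0 and $b^2<Q$. Together with the second equation in (5), this gives three facts:

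(a) There is no arc between two matched instances.

(b) Between a matched and an unmatched instance, either both arcs are present or neither is.

(c) Between two unmatched instances, at least one arc is present.

For a set $S$ of instances, let $F(S)$ consist of its unmatched members that receive no arc from a matched member of $S$. Put $s=\lfloor\sqrt{n+1}\rfloor$. Let $S$ be the set of training instances. If $x\in S$, its status is known. If $x\notin S$, declare $x$ matched exactly when both of the following hold:

- no matched member of $S$ sends an arc to $x$;
- at most $s$ members of $F(S)$ send an arc to $x$.

This rule uses only arcs that leave training instances. For a fixed set $T$, we count the points $x\in T$ that it misjudges when $S=T\setminus\{x\}$.

Suppose an unmatched $x$ is declared matched. Then $x\in F(T)$ and $F(S)=F(T)\setminus\{x\}$, so $x$ receives at most $s$ arcs from $F(T)$. If there are $u$ such points, (c) gives $\binom u2\le us$. Hence $u\le2s+1$.

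Suppose a matched $x$ is declared unmatched. By (a), the first condition holds, so more than $s$ points $x'\in F(T\setminus\{x\})$ send an arc to $x$. By (b), each of them receives an arc from $x$. By the definition of $F$, it receives none from any other matched point of $T$. The sets of such points $x'$ are therefore disjoint for different $x$. There are at most $|T|/(s+1)$ errors of this kind.

Apply these counts to the set of distinct points among $n+1$ draws. A draw that is repeated is never misjudged. By exchangeability, the probability of a wrong declaration is at most

$$\frac{2s+1+(n+1)/(s+1)}{n+1}\le\frac4{\sqrt{n+1}}.$$

If $x$ is declared matched, predict the scored labels that correspond to $v_x=\kappa_x$. Otherwise predict zero. A correct declaration costs nothing if $x$ is matched, and at most $2r/q$ if it is unmatched, by Lemma 4(1). A wrong declaration costs at most $r$. Since $q\ge\sqrt{n+1}$ for $n<N$, part (2) follows.

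*Common learners.* Draw the strings $v_x$ independently and uniformly. For each pair $x<x'$, independently draw $M_{xx'}$ uniformly from the additive group

$$\mathcal G_{xx'}=\{M:\phi(v_x)^\top M\phi(v_{x'})=0\},$$

and determine $M_{x'x}$ by the first equation in (5).

The linear form defining $\mathcal G_{xx'}$ has a coefficient equal to one, so the group has index $Q$. It contains $\psi(v_x)\psi(v_{x'})^\top$, because $d(v_x,v_x)=0$. Hence $M_{x'x}^\top$ is also uniform on $\mathcal G_{xx'}$, and all equations in (5) hold.

Fix training instances and a test instance $x$ that is not among them. The training labels are determined by the strings $v_{x'}$ and the matrices $M_{x'x''}$ with $x'\ne x$. Of these, only the $N-1$ matrices $M_{x'x}$ have a distribution that involves $v_x$.

Compare with the experiment in which these $N-1$ matrices are instead independent and uniform over all matrices. The joint probability of $v_x$ and the listed data is at most $Q^{N-1}$ times its value in that experiment. In that experiment, $v_x$ is uniform and independent of all predictions.

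Each learner's prediction on block $x$ is a function $f:[r]\times[q]\to\{0,1\}$. By Lemma 4(2), fewer than $16qN^N$ strings satisfy (4) for at least one of the learners. Under the actual distribution, $v_x$ is one of these strings with probability at most

$$Q^{N-1}\cdot16qN^N\cdot2^{-b}\le16q/Q\le1/2.$$

Choose the loss with key $\kappa=(v_1,\dots,v_N)$, which depends only on the target. With probability at least $1/2$, every learner then has loss at least $r/4$ at $x$.

Under the uniform instance distribution and for $n\le N/2$, the test instance is absent from the sample with probability at least $1/2$. The expected minimum loss, averaged over the random target, is therefore at least $r/16$. Some target, together with its key, attains at least this value. This proves part (3). □

## References

Abramsky, S., & Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics*, *13*, 113036.

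Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A., & Velegkas, G. (2023). Optimal learners for realizable regression: PAC learning and online learning. In *NeurIPS 2023*.

Blum, A., & Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, *8*, 1307–1324.

Borowsky, E., & Gafni, E. (1993). Immediate atomic snapshots and fast renaming. In *PODC 1993*.

Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *Journal of the American Statistical Association*, *70*, 417–427.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., & Yehudayoff, A. (2022). A characterization of multiclass learnability. In *FOCS 2022*.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, *66*, 321–352.

Daniely, A., Sabato, S., Ben-David, S., & Shalev-Shwartz, S. (2015). Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, *16*, 2377–2404.

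Dembczyński, K., Cheng, W., & Hüllermeier, E. (2010). Bayes optimal multilabel classification via probabilistic classifier chains. In *ICML 2010*.

Dembczyński, K., Waegeman, W., Cheng, W., & Hüllermeier, E. (2012). On label dependence and loss minimization in multi-label classification. *Machine Learning*, *88*, 5–45.

Gao, W., & Zhou, Z.-H. (2013). On the consistency of multi-label learning. *Artificial Intelligence*, *199–200*, 22–44.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., & Wieder, U. (2022). Omnipredictors. In *ITCS 2022*.

Hanneke, S., Kontorovich, A., & Sadigurschi, M. (2019). Sample compression for real-valued learners. In *ALT 2019*.

Jia, L., Lin, G., Noubir, G., Rajaraman, R., & Sundaram, R. (2005). Universal approximations for TSP, Steiner tree, and set cover. In *STOC 2005*.

Moran, S., & Yehudayoff, A. (2016). Sample compression schemes for VC classes. *Journal of the ACM*, *63*(3).

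Okoroafor, P., Kleinberg, R., & Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

Pabbaraju, C. (2026). The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

Popescu, S., & Rohrlich, D. (1994). Quantum nonlocality as an axiom. *Foundations of Physics*, *24*, 379–385.

Wu, G., & Zhu, J. (2020). Multi-label classification: do Hamming loss and subset accuracy really conflict with each other? In *NeurIPS 2020*.

Zhang, M. (2026). Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.
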